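# Third-order regularity and sharp adaptive approximation rates for energy minimization with kink nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimizers of $\int_\Omega\phi(|\nabla v|)-fv$, where $\phi'$ is strongly monotone, piecewise smooth with finitely many kinks, linear near zero, and affine near infinity. The Hessian of the solution may jump across a free boundary, about which we assume nothing. Let the data be smooth and let $\Omega$ be a polygon ($d=2$) or a convex polyhedron ($d=3$). We prove that elements of degree $p\ge2$ on suitable bisection meshes with $N$ simplices approximate the gradient and the flux with order $N^{-\min\{p/d,\,3/(2(d-1))\}}$, up to a factor $(\log N)^3$ when $p\ge3$. This factor is absent in the interior, and also when the data vanish near the boundary. No degree exceeds the exponent $3/(2(d-1))$ once a part of the jump set of positive surface measure is not parallel to the mesh faces. The proof rests on third-order estimates that are uniform under regularization. In any dimension, for $f\in C^2$, and away from critical points, they also show that the Hessian is locally in $L^3$ for every strongly monotone Lipschitz $\phi'$, and locally of bounded variation whenever $\phi''$ is.

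**Key words:** nonsmooth nonlinearity, regularization, free boundary, adaptive finite elements, approximation class, convergence rate

## 1 Introduction

For a convex function $\phi$, consider the problem of minimizing

$$\mathcal J(v):=\int_\Omega\phi(|\nabla v|)-fv\,\mathrm dx$$

under a Dirichlet condition. Our interest lies in the case where $\phi'$ has a kink at some $s_0>0$. The coefficients of the linearized equation then jump across the unknown set $\{|\nabla u|=s_0\}$, and we ask how fast adaptive finite elements can converge.

Févotte, Rappaport, and Vohralík [14] solve this problem by adaptive regularization, linearization, and mesh refinement. On an L-shaped domain they observe the order $N^{-p/2}$ for degrees $p\le3$, but only $N^{-3/2}$ for $p=4,5$, and they attribute this to singularities along curves. The exponent is easy to guess for a piecewise smooth solution with a smooth interface: about $h^{1-d}$ elements of size $h$ along the interface leave an error $h^{3/2}$. However, the interface is a level set of $|\nabla u|$ and enters the principal part of the equation, so bootstrapping does not apply. Even for smooth $f$, it can have infinite surface measure (see §8).

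Optimality theorems for adaptive methods do not determine the rate, since they compare an algorithm with the best possible meshes. For quasilinear problems, see Garau, Morin, and Zuppa [15] for $p=1$, and Ferloni and Gantner [13] and Bringmann, Lietz, and Praetorius [7] for higher degrees and $C^2$ fluxes. The best possible rate is a question of regularity. For Lipschitz $\phi'$, one has second derivatives in $L^2$, see Cianchi and Maz'ya [10]. Meyers' theorem [20] adds a gain of integrability that vanishes as the nonlinearity becomes strong. Such results give the order $N^{-1/d}$. For the $p$-Laplacian, whose flux is smooth away from the origin, Besov regularity and third-order estimates are studied in [11, 3].

The function $|\nabla u|-s_0$ solves a two-phase problem with two non-proportional operators, for which the Alt–Caffarelli–Friedman monotonicity formula is not available. For model problems of this type, Caffarelli, De Silva, and Savin [8] prove Lipschitz regularity in the plane, and the free boundary is studied by Andersson and Mikayelyan [2] and Goering and Skorobogatova [18]; see also [19] for a related broken equation. Approximation rates require more, namely a count of the cells along the free boundary at all scales, including the degenerate ones.

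Our main contribution is to determine the exponent with no assumption on the free boundary. For piecewise smooth $\phi'$ that is linear near zero and affine near infinity, smooth data, and a polygon or convex polyhedron, bisection meshes achieve the exponent $\min\{p/d,3/(2(d-1))\}$ for all $p\ge2$. For $p\geq 3$ we lose a logarithmic factor, which comes only from the boundary. The exponent $3/(2(d-1))$ cannot be exceeded unless the jump set of the Hessian is almost everywhere parallel to mesh faces. In the plane, these are the exponents observed in [14]. In three dimensions, the barrier is $3/4$, so it already affects cubic elements.

The key step is an estimate in which $\phi'''$ cancels. It controls the curvature of the level sets of $|\nabla u|$, and then a square root of the flux through them. We use it in place of a monotonicity formula. The test function is of the type used in Kato's inequality and by Sternberg and Zumbrun [21]. A related subsolution property, for a quantity transmitted across a free boundary, appears in [24]. The square root is suggested by the Glaeser-type inequalities of Ghisi and Gobbino [16], and the passage from cell counts to meshes follows [6, 5].

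We describe the problem in §2 and state the results in §3. The uniform estimates are derived in §4 and applied to the free boundary in §5. We prove the local approximation result in §6, the global one in §7, and the lower bound in §8. Open questions are collected in §9.

## 2 Continuous problem statement and regularization

### 2.1 Notation

We write $B_r$ for the ball of radius $r$ about the origin, $cB$ for the concentric dilate of a ball $B$, and $v^\pm:=\max\{\pm v,0\}$. Averaged norms are denoted by

$$\langle v\rangle_{r,\omega}:=\Big(|\omega|^{-1}\int_\omega|v|^r\Big)^{1/r},$$

and Hölder seminorms by $[\cdot]_{\beta,\omega}$. Repeated indices are summed. For functions of bounded variation (BV), we refer to [1]. The constants in $\lesssim$ and $O(\cdot)$ depend only on $d,\alpha,L$ in §2 and §4. Elsewhere they may also depend on $\phi$, $p$, and the initial mesh, and in §3, §7, and §8 on the data.

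### 2.2 Energy minimization and kink nonlinearities

**Assumption 2.1** (Energy function)**.** *The function $\phi\in C^1([0,\infty))$ satisfies $\phi(0)=\phi'(0)=0$, and $\phi'$ is Lipschitz with $0<\alpha\le\phi''\le L$ almost everywhere.*

**Assumption 2.2** (Finitely many kinks)**.** *In addition to Assumption 2.1, there is a finite set $\mathcal S\subset(0,\infty)$ such that $\phi$ is $C^\infty$ on the closure of each component of $[0,\infty)\setminus\mathcal S$. Moreover, $\phi'$ is linear near $0$ and affine near $\infty$.*

The example of [14] is

$$\phi'(s)=s+(m-1)(s-s_0)^+.\tag{2.1}$$

Set $a(s):=\phi'(s)/s$ and $A(q):=a(|q|)q$. The minimizer of $\mathcal J$ with boundary values $u_{\mathrm D}$ is the weak solution of

$$-\operatorname{div}A(\nabla u)=f\quad\text{in }\Omega,\tag{2.2}$$
$$u=u_{\mathrm D}\quad\text{on }\partial\Omega.\tag{2.3}$$

With $s:=|\nabla u|$ and $\nu:=\nabla u/s$, the Jacobian of $A$ at $\nabla u$ is

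$$\mathbb A=a(s)I+(\phi''(s)-a(s))\,\nu\otimes\nu,\qquad\alpha I\le\mathbb A\le LI.\tag{2.4}$$

At a kink we take either one-sided value. Since $\nabla s=0$ almost everywhere on $\{s\in\mathcal S\}$, the chain rule holds with this convention.

### 2.3 Regularization and standard estimates

Let $\phi_\epsilon'$ be the convolution of the odd extension of $\phi'$ with an even mollifier of width $\epsilon$. Then $\phi_\epsilon$ satisfies Assumption 2.1 with the same constants, the corresponding flux $A_\epsilon$ is smooth, and $|A_\epsilon-A|\le L\epsilon$. By strong monotonicity, the regularized solutions $u_\epsilon$ with the boundary values of $u$ converge to $u$ in $H^1$.

There is $\beta=\beta(d,\alpha,L)\in(0,1)$ such that every solution of (2.2) in a ball $2B$ of radius $2h$ satisfies, for all $q\in\mathbb R^d$,

$$\sup_B|\nabla u-q|+h^\beta[\nabla u]_{\beta,B}+h\langle D^2u\rangle_{2,B}\lesssim\langle\nabla u-q\rangle_{2,2B}+h\|f\|_{L^\infty}.\tag{2.5}$$

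The same holds on half-balls with $u=u_{\mathrm D}$ on the flat part, if we take $q=0$ and add $\|\nabla u_{\mathrm D}\|_{L^\infty}+h\|D^2u_{\mathrm D}\|_{L^\infty}$ on the right. For smooth uniformly elliptic fluxes, these are the classical consequences of difference quotients and the De Giorgi–Nash theorem [17, Chapters 8 and 13]. They pass to $A$ by regularization. In particular, $u_\epsilon\to u$ locally in $C^1$.

## 3 Discrete setting and main results

We begin with the regularity result, which allows any number of kinks.

**Theorem 3.1** (Regularity)**.** *Let $d\ge2$, let Assumption 2.1 hold, and let $u\in H^1_{\rm loc}(\Omega)$ solve (2.2) with $f\in C^2(\Omega)$. Then $D^2u\in L^3_{\rm loc}$ in the open set $\{\nabla u\ne0\}$. If $\phi''\in BV_{\rm loc}(0,\infty)$, then $D^2u$ and $\nabla(A(\nabla u))$ are locally of bounded variation in this set. Under Assumption 2.2, both conclusions hold in all of $\Omega$.*

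In $\{\nabla u\neq0\}$, the bounds depend on $\phi$ only through $\alpha$, $L$, and the variation of $\phi''$. They are therefore uniform in the regularization of (2.1) used in [14].

Now let $\Omega$ be a Lipschitz polygon or a convex polyhedron. Let $\mathcal T_0$ be a conforming simplicial mesh that is admissible for newest vertex bisection [22]. Denote by $\mathbb T$ the set of its conforming refinements and by $\mathbb K$ the set of all simplices that bisection generates. Up to translation and dilation, $\mathbb K$ is finite. We use the closure estimate of [4, 22]: in any sequence of refinements, $\#\mathcal T-\#\mathcal T_0$ is bounded by a constant times the total number of marked simplices.

Let $\Pi$ be the elementwise $L^2$-projection onto polynomials of degree $p-1$, and define

$$e(K):=\|(I-\Pi)\nabla u\|_{L^2(K)}+\|(I-\Pi)A(\nabla u)\|_{L^2(K)},\qquad\mathcal E(\mathcal T)^2:=\sum_{K\in\mathcal T}e(K)^2,\tag{3.1}$$

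$$r_p:=\min\Big\{\frac pd,\frac3{2(d-1)}\Big\}.\tag{3.2}$$

**Theorem 3.2** (Approximation rates)**.** *Let $\Omega$ be a Lipschitz polygon or a convex polyhedron, let Assumption 2.2 hold, and let $u$ solve (2.2)–(2.3) with $f,u_{\mathrm D}\in C^3(\overline\Omega)$. Let $p\ge2$. For every $N>\#\mathcal T_0$ there is $\mathcal T\in\mathbb T$ with $\#\mathcal T\le N$ and*

$$\mathcal E(\mathcal T)\lesssim N^{-r_p}(\log N)^3.\tag{3.3}$$

*The logarithmic factor can be omitted in each of the following cases:*

1. *$p=2$;*
2. *$u_{\mathrm D}=0$ and $f$ vanishes near $\partial\Omega$;*
3. *the error is measured on a fixed compact subset of $\Omega$.*

This covers the L-shaped example of [14], whose boundary values are the trace of a smooth function.

**Theorem 3.3** (Rate barrier)**.** *Let $\Omega$, $\phi$, and $u$ be as in Theorem 3.2. Suppose that the jump set of $D^2u$ has a subset of positive $\mathcal H^{d-1}$-measure on which its normal differs from the finitely many face normals of $\mathbb K$. Then, for every $p\ge1$,*

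$$\|(I-\Pi)\nabla u\|_{L^2(\Omega)}\gtrsim(\#\mathcal T)^{-3/(2(d-1))}\qquad\forall\mathcal T\in\mathbb T.\tag{3.4}$$

*If $\phi''$ has a jump, then for every $\Omega$ and $\mathcal T_0$ the hypothesis holds for $u_{\mathrm D}=0$ and some $f\in C_c^\infty(\Omega)$.*

For these last data and $p\ge3$, the upper and lower bounds agree up to a constant. We also record the consequence for the error measures of [14].

**Corollary 3.4** (Energy difference and primal-dual gap)**.** *In Theorem 3.2, let $u_{\mathrm D}=0$ and $\epsilon\le N^{-r_p}$. There is a mesh with $O(N)$ simplices on which the regularized Galerkin solution $v$ of degree $p$ and some Raviart–Thomas field $\boldsymbol t\in H(\operatorname{div},\Omega)$ of order $p-1$ with $\operatorname{div}\boldsymbol t=\Pi f$ satisfy*

$$\mathcal J(v)-\mathcal J(u)+\int_\Omega\phi(|\nabla v|)+\phi^*(|\boldsymbol t|)+\nabla v\cdot\boldsymbol t\,\mathrm dx\lesssim N^{-2r_p}(\log N)^6,$$

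*where $\phi^*$ is the convex conjugate. The logarithm can be omitted in cases 1 and 2.*

*Proof.* Overlay the mesh of Theorem 3.2 with a uniform mesh of about $N$ simplices. By [23], the best conforming approximation error of $u$ is $\lesssim\|(I-\Pi)\nabla u\|_{L^2}$. Céa's lemma and strong monotonicity give $\|\nabla(u-v)\|_{L^2}\lesssim\mathcal E(\mathcal T)+\epsilon$. By [12], the best divergence-constrained approximation is bounded by the elementwise one plus data oscillation. Thus some $\boldsymbol t$ satisfies

$$\|\boldsymbol t+A(\nabla u)\|_{L^2}\lesssim\mathcal E(\mathcal T)+\|h_{\mathcal T}(f-\Pi f)\|_{L^2}\lesssim\mathcal E(\mathcal T)+N^{-r_p}.$$

Finally, $\mathcal J(v)-\mathcal J(u)\le\frac L2\|\nabla(u-v)\|_{L^2}^2$, and the integrand is at most $|\boldsymbol t+A(\nabla v)|^2/(2\alpha)$. □

## 4 Third-order estimates uniform in the regularization

In this section, $d\ge2$ is arbitrary and only Assumption 2.1 is used.

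### 4.1 Normalization

Replacing $u$, $f$, and $\phi$ by $u/s_*$, $f/s_*$, and $\phi(s_*\cdot)/s_*^2$ preserves (2.2), $\alpha$, and $L$. Replacing $u$ by $u(\varrho\,\cdot)/\varrho$ changes $f$ to $\varrho f(\varrho\,\cdot)$. Since $\nabla u$ is continuous, near any point where $\nabla u\ne0$ we can therefore arrange that $u$ solves (2.2) in $B_4$ with

$$|\nabla u-q_0|\le\eta,\qquad|q_0|=1,\qquad\|f\|_{C^2(B_4)}\le\eta,\qquad0<\eta\le\eta_0,\tag{4.1}$$

where $\eta_0\le1/8$ is as small as we wish. Define

$$U:=\frac{\nabla u-q_0}\eta,\quad w:=\frac{s-1}\eta,\quad g:=\frac f\eta,\quad\hat A(\xi):=\frac{A(q_0+\eta\xi)-A(q_0)}\eta,\tag{4.2}$$

and $H:=\nabla U$, $z:=\nabla w=H\nu$.

**Proposition 4.1** (Local estimates)**.** *If $\eta_0=\eta_0(d,\alpha,L)$ is small enough, then there are a vector field $Z$ and a measurable function $\vartheta$ on $B_1$ such that*

$$\nabla w=\vartheta|Z|Z,\qquad L^{-1}\le\vartheta\le\alpha^{-1},\tag{4.3a}$$
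$$\|H\|_{L^3(B_1)}+\|Z\|_{L^6(B_1)}+\|\nabla Z\|_{L^{3/2}(B_1)}\lesssim1,\tag{4.3b}$$
$$|DH|(B_1)+|D^2(\hat A(U))|(B_1)\lesssim1+\operatorname{Var}(\phi'';[\tfrac12,2]).\tag{4.3c}$$

*At almost every point where $\phi''$ is continuous near $s$, there also holds*

$$z=\frac{|Z|^3Z}{\mathbb AZ\cdot Z},\tag{4.4}$$

*with the value $0$ when $Z=0$.*

### 4.2 Pointwise identities

Until the last step of the proof, we work with $\phi_\epsilon$ and the regularized solution in $B_4$, and we drop the index $\epsilon$. For small $\epsilon$, we have $u\in C^3$, $|U|,|w|\le2$ on $B_3$, and $\|H\|_{L^2(B_2)}\lesssim1$ by (2.5). Since $|\nabla\nu|+|\nabla(a(s))|\lesssim\eta|H|$,

$$\partial_k\mathbb A=b\,z_k\,\nu\otimes\nu+O(\eta|H|),\qquad b:=\eta\phi'''(s).\tag{4.5}$$

We have no uniform bound on $b$, so it has to cancel.

Let $n:=z/|z|$, with the convention $n=0$ and $\nabla n=0$ on $\{z=0\}$. With $\kappa:=\phi''(s)/a(s)-1$, set

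$$X:=(\mathbb An\cdot n)z,\qquad Y:=H+\kappa(\nu\cdot z)\,n\otimes n,\qquad F:=\frac{\eta a}s|Y|^2-\nu\cdot\nabla g,\tag{4.6}$$

as well as $J:=|X|$ and $\Theta:=|\nabla n|+\eta|H|$. The fields $X$ and $Y-H$ are one-homogeneous Lipschitz functions of $z$ with $C^1$ coefficients. Hence $X$, $Y$, and $F$ are locally Lipschitz, and $\nabla X$ and $\nabla(Y-H)$ vanish almost everywhere on $\{z=0\}$.

**Lemma 4.2** (Cancellation of $\phi'''$)**.** *With divergence and curl taken rowwise, there holds almost everywhere in $B_3$*

$$\operatorname{div}(\mathbb Az)=F+O(\eta|z||H|),\tag{4.7a}$$
$$|\operatorname{curl}Y|+|\operatorname{div}Y|\lesssim1+|z||\nabla n|+|H|^2,\tag{4.7b}$$
$$\nabla J=Fn+O(J\Theta).\tag{4.7c}$$

*In particular, $|\nabla X|\lesssim|F|+J\Theta$.*

*Proof.* Differentiating (2.2) gives $\operatorname{div}(\mathbb A\nabla U_k)=-\partial_kg$. Since $z=\nu_k\nabla U_k$ and $\nabla\nu_k=\frac\eta s(\nabla U_k-\nu_kz)$,

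$$\operatorname{div}(\mathbb Az)=-\nu\cdot\nabla g+\frac\eta s\big(a|H|^2+(\phi''-a)|z|^2-\mathbb Az\cdot z\big).$$

This proves (4.7a), because $|Y-H|\lesssim|z|\le|H|$.

The rows of $H$ are curl-free, and $(Y-H)_{ij}=\kappa(\nu\cdot n)n_iz_j$. The field $z$ is curl-free and $\nabla\kappa$ is parallel to $z$. Hence the derivative of $\kappa$ drops out of the curl, and $|\operatorname{curl}Y|\lesssim|z|\Theta$. The equation $\mathbb A:H=-g$ reads

$$\operatorname{tr}Y=\operatorname{tr}H+\kappa\,\nu\cdot z=-g/a.\tag{4.8}$$

As $Y$ is symmetric, $\operatorname{div}Y=\nabla\operatorname{tr}Y+O(|\operatorname{curl}Y|)$. This gives (4.7b).

On $\{z\ne0\}$, the symmetry of $\nabla z$ implies $\nabla z=(n\cdot\nabla|z|)\,n\otimes n+O(|z||\nabla n|)$. By (4.5), both $\nabla J$ and $\operatorname{div}(\mathbb Az)\,n$ are then equal to

$$\big((\mathbb An\cdot n)\,n\cdot\nabla|z|+b(\nu\cdot z)^2\big)n+O(J\Theta).$$

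Thus (4.7c) follows from (4.7a). □

### 4.3 Integral estimates

*Proof of Proposition 4.1.* Let $\psi\in C_c^\infty(B_2)$ be a cutoff equal to one on $B_{3/2}$, let $\zeta:=\psi^6$, and set

$$I_1:=\int\zeta|z||\nabla n|^2,\qquad I_2:=\int\zeta|H|^3,\qquad I_3:=\int\zeta|\nabla Y|^{3/2}.$$

The last two integrals are finite.

*Step 1: curvature of the level sets.* For $\delta>0$, let $\ell:=(|z|^2+\delta^2)^{1/2}$ and $n^\delta:=z/\ell$. Integration by parts gives

$$\int\operatorname{div}(\mathbb Az)\operatorname{div}(\zeta n^\delta)=\int\zeta\,\partial_k(\mathbb Az)_i\,\partial_in^\delta_k+\int n_k^\delta\,\partial_k(\mathbb Az)_i\,\partial_i\zeta,\tag{4.9}$$

where, by (4.5),

$$\partial_k(\mathbb Az)_i=\mathbb A_{ij}\partial_jz_k+b\,z_k(\nu\cdot z)\nu_i+O(\eta|z||H|).$$

We have $\partial_in^\delta=\ell^{-1}(I-n^\delta\otimes n^\delta)\partial_iz$, and the matrix in parentheses lies between $0$ and $I$. Consequently,

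$$\mathbb A_{ij}\,\partial_jz\cdot\partial_in^\delta\ge\alpha\ell|\nabla n^\delta|^2,\qquad|z|\,|z\cdot\partial_in^\delta|\le\delta|\nabla z|.$$

The second inequality shows that the term containing $b$ in the first integral on the right of (4.9) vanishes as $\delta\to0$, for fixed $\epsilon$. In the second integral,

$$n_k^\delta\,\partial_k(\mathbb Az)_i=\partial_j(\ell\mathbb A_{ij})+O(\eta|z||H|)+o(1)$$

uniformly as $\delta\to0$. After one more integration by parts, this integral is $O(1)$. On the left of (4.9), we insert (4.7a) and integrate the term containing $F$ by parts. Young's inequality and Fatou's lemma then give

$$I_1\lesssim1+\int\zeta|\nabla F|+\eta^2I_2.$$

Since $|\nabla F|\lesssim1+\eta|H||\nabla Y|+\eta|H|^3$, we conclude that

$$I_1+\int\zeta|\nabla F|\lesssim1+\eta(I_2+I_3)<\infty.\tag{4.10}$$

*Step 2: closing the estimate.* For compactly supported fields and $1<r<\infty$, the Calderón–Zygmund inequality bounds the $L^r$-norm of the gradient by those of the divergence and the curl. Applied to the rows of $\psi^4Y$ with $r=3/2$, it gives

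$$I_3\overset{(4.7b)}{\lesssim}1+I_1^{3/4}I_2^{1/4}+I_2.$$

Applied to $\psi^2U$ with $r=3$, and using (4.8), it gives $I_2\lesssim1+\int\zeta|z|^3$. Moreover,

$$\int\zeta|z|^3\lesssim\int\zeta JX\cdot\nabla w=-\int w\operatorname{div}(\zeta JX)\lesssim1+\int\zeta J|\nabla X|\lesssim1+\eta I_2+(I_1I_2)^{1/2}.$$

For small $\eta_0$, it follows that $I_2+I_3\lesssim1+I_1$. Inserting this in (4.10) and decreasing $\eta_0$, we obtain

$$\int_{B_{3/2}}J\Theta^2+|H|^3+|\nabla X|^{3/2}+|\nabla Y|^{3/2}+|F|+|\nabla F|\lesssim1.\tag{4.11}$$

*Step 3: the square root.* From now on, $\zeta\in C_c^\infty(B_{3/2})$ is a cutoff equal to one on $B_1$. On $\{J>0\}$, set $t:=F/\sqrt J$ and $\Psi(J,F):=F(1+F^2/J)^{-1/4}$. Direct computation gives

$$F\,\partial_J\Psi=\frac{t^4}{4(1+t^2)^{5/4}},\qquad|\partial_F\Psi|\le1,\qquad J|\partial_J\Psi|\le|\Psi|\le\min\{|F|,\sqrt J|t|^{1/2}\}.$$

Let $\Psi_\delta:=\operatorname{sign}(\Psi)(|\Psi|-\delta)^+$, extended by zero. Since $|\Psi|\le J^{1/4}|F|^{1/2}$, the function $J$ is bounded away from zero on $\{|\Psi|>\delta\}\cap\operatorname{supp}\zeta$. Hence $t$ is bounded there, and $\zeta\Psi_\delta n$ is Lipschitz. The divergence of this field has integral zero. With $n\cdot\nabla J=F+O(J\Theta)$ and (4.11), this yields

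$$\int_{|\Psi|>\delta}\zeta|t|^{3/2}\lesssim1+\int_{|\Psi|>\delta}\zeta F\,\partial_J\Psi\lesssim1+\int_{|\Psi|>\delta}\zeta|t|^{1/2}\sqrt J\,\Theta\lesssim1+\int_{|\Psi|>\delta}\zeta|t|.$$

We absorb the last term and let $\delta\to0$, so that $t$ is bounded in $L^{3/2}(B_1\cap\{J>0\})$.

Define $Z:=\sqrt J\,n$. It is the limit of $X/\sqrt{J+\delta}$, whose gradient is $O(|t|+\sqrt J\Theta)$ on $\{J>0\}$ and vanishes almost everywhere else. This proves (4.3b). Relations (4.3a) and (4.4) hold with $\vartheta=(\mathbb An\cdot n)^{-1}$ where $z\neq0$, and $\vartheta=\alpha^{-1}$ elsewhere.

*Step 4: bounded variation.* We differentiate $H=Y-\kappa(\mathbb An\cdot n)^{-1}(\nu\cdot X)\,n\otimes n$. Using (4.5) and $H\nu=z$, we find

$$|\nabla H|+|\nabla(\mathbb AH)|\lesssim|\nabla Y|+|\nabla X|+|H|^2+|b||z|J.$$

With $\Phi(s):=\int_1^s|\phi'''|$, the last term equals $\nabla(\Phi(s))\cdot X$. Its integral against $\zeta$ is $-\int\Phi(s)\operatorname{div}(\zeta X)$. Since $\nabla(\hat A(U))=\mathbb AH$ and mollification does not increase the variation, (4.11) gives (4.3c).

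*Step 5: removing the regularization.* Along a subsequence, $Z_\epsilon\to Z$ weakly in $W^{1,3/2}$ and almost everywhere. Thus $|Z_\epsilon|Z_\epsilon\to|Z|Z$ in $L^2$. Also $\vartheta_\epsilon\to\vartheta$ weakly-$*$ in $L^\infty$, which gives (4.3a). The bounds persist by lower semicontinuity. Finally, (4.4) persists wherever $\mathbb A_\epsilon\to\mathbb A$ pointwise. □

*Proof of Theorem 3.1.* Apply Proposition 4.1 near each point of $\{\nabla u\ne0\}$. Under Assumption 2.2, (2.2) is a Poisson equation near each remaining point. □

## 5 Size of the free boundary

In this section and the next, $d\in\{2,3\}$ and Assumption 2.2 holds. We assume (4.1) with $1\in\mathcal S$ and $\|f\|_{C^3(B_4)}\le\eta$, where $\eta_0$ is small depending also on $\phi$. No other kink is then attained, and the free boundary is $\Gamma:=\{w=0\}$. We first bound its perimeter with a weight.

**Lemma 5.1** (Weighted perimeter)**.** *Let $\chi:[0,\infty)\to[0,\infty)$ be Lipschitz and nondecreasing, with $\chi(0)=0$. Set $v_\chi:=\mathbf 1_{\{w>0\}}\chi(|Z|)$ and $W:=\chi(|Z|)Z/|Z|$. Then*

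$$|Dv_\chi|(B_{1/2})\lesssim\|W\|_{W^{1,1}(B_1)}.$$

*Proof.* Let $T_k(t):=\min\{1,kt^+\}$. By (4.3a), $\nabla w$ and $W$ point in the same direction, so

$$|\nabla(T_k(w)|W|)|\le\nabla(T_k(w))\cdot W+|\nabla W|.$$

Multiply by a cutoff, integrate the first term by parts, and let $k\to\infty$. □

By this lemma and Proposition 4.1, the measure

$$\mathfrak m:=(1+|H|^3+|\nabla Z|^{3/2})\,\mathrm dx+|DH|+|D^2(\hat A(U))|+|D(\mathbf 1_{\{w>0\}}|Z|)|$$

on $B_{1/2}$ has mass $O(1)$. For a ball $B$ of radius $h$ with $4B\subset B_{1/2}$, let $\bar Z$ be the mean of $Z$ on $4B$, and put

$$m_B:=\frac{\mathfrak m(4B)}{|4B|}\ge1,\quad\lambda_B:=|\bar Z|,\quad o_B:=h\langle\nabla Z\rangle_{3/2,4B},\quad\sigma_B:=\min_\pm\langle w^\pm\rangle_{2,B}.$$

The number $\sigma_B$ measures how far $B$ is from lying in one phase. By the Sobolev–Poincaré inequality, $\langle Z-\bar Z\rangle_{3,4B}\lesssim o_B$, and the exponent $3$ can be replaced by $6$ if $d=2$. Since $\sigma_B$ is at most the mean square deviation of $w$ from its mean,

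$$\sigma_B\lesssim h\langle z\rangle_{3/2,B}\lesssim h(\lambda_B+o_B)^2,\qquad o_B\le h\,m_B^{2/3}.\tag{5.1}$$

**Lemma 5.2** (Crossing balls)**.** *Every such ball satisfies one of the following alternatives.*

1. *There holds $o_B\le\lambda_B$, and $|Dv_\chi|(4B)\gtrsim\chi(\lambda_B/2)h^{d-1}$ for every $\chi$ as in Lemma 5.1. We then call $B$ crossing.*
2. *There holds $\sigma_B\lesssim h\,o_B^2$. If $d=2$ and $\overline B$ meets $\Gamma$, then also $\lambda_B\lesssim o_B$.*

*Proof.* Let $c_0>0$ be small, and let $c_1\in(0,1)$ be small relative to $c_0$. If $o_B\ge c_1\lambda_B$, alternative 2 follows from (5.1). Assume therefore that $o_B<c_1\lambda_B$. Then $\{|Z|<\lambda_B/2\}$ occupies at most the fraction $c_0/2$ of $4B$.

Suppose that $\{w>0\}$ and $\{w<0\}$ both occupy at least the fraction $c_0$. Then $v_\chi$ vanishes on a fixed fraction of $4B$ and is at least $\chi(\lambda_B/2)$ on another. The Poincaré inequality in BV gives alternative 1.

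Otherwise, after possibly changing the signs of $w$ and $Z$, we have $|\{w>0\}\cap4B|<c_0|4B|$. Let $\theta$ be a unit vector with $\theta\cdot\bar Z\ge\frac34\lambda_B$. Distinguishing whether or not $|Z-\bar Z|\le\lambda_B/2$, we obtain from (4.3a)

$$\theta\cdot\nabla w\ge c\lambda_B^2-C|Z-\bar Z|^2.$$

Fix $x\in\overline B$. The points $y=x+r\theta$ with such $\theta$, with $h<r<2h$, and with $w(y)\le0$ form a set of measure $\gtrsim h^d$, provided $c_0$ is small. We integrate from $x$ to $y$ and average over this set to find

$$w(x)+ch\lambda_B^2\le C\int_{4B}\frac{|Z(y)-\bar Z|^2}{|x-y|^{d-1}}\,\mathrm dy.$$

On bounded sets, this Riesz potential maps $L^{3/2}$ to $L^2$, so $\langle w^+\rangle_{2,B}\lesssim ho_B^2$. If $d=2$, it also maps $L^3$ to $L^\infty$. Choosing $x\in\Gamma$ then gives $\lambda_B\lesssim o_B$. □

Define

$$\Upsilon_B:=h^{3+d/2}m_B^{4/3}+h^{1+d/2}\lambda_B^2\,\mathbf 1_{\{B\text{ crossing}\}},\qquad\tau:=\frac{2(d-1)}{d+2}.$$

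Lemma 5.2 and (5.1) imply

$$h^{d/2}\sigma_B\lesssim\Upsilon_B.\tag{5.2}$$

If $d=2$ and $\overline B$ meets $\Gamma$, they also imply, with the choice $\chi(t)=t$,

$$h^2(\lambda_B+o_B)^2\lesssim\Upsilon_B,\qquad\lambda_B+o_B\lesssim h\,m_B.\tag{5.3}$$

**Lemma 5.3** (Counting over all scales)**.** *Let $\mathcal B$ be a family of balls with dyadic radii and $4B\subset B_{1/2}$. Suppose that, for each radius, the balls $4B$ have uniformly bounded overlap. Then*

$$\#\{B\in\mathcal B:\Upsilon_B>\delta\}\lesssim\delta^{-\tau}\qquad\forall\delta>0.$$

*Proof.* For each radius $h$, the numbers $m_B$ sum to $O(h^{-d})$. If $\gamma_1>d\gamma_2>0$, Chebyshev's inequality therefore gives

$$\#\{B:h^{\gamma_1}m_B^{\gamma_2}>\delta\}\lesssim\sum_hh^{-d}\min\{1,(h^{\gamma_1}/\delta)^{1/\gamma_2}\}\lesssim\delta^{-d/\gamma_1}.\tag{5.4}$$

This handles the first term of $\Upsilon_B$, because that term is bounded and $d/(3+d/2)\le\tau$.

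The second term exceeds $\delta$ when $B$ is crossing and $\lambda_B>\Lambda_h:=(\delta h^{-1-d/2})^{1/2}$. We use Lemmas 5.1 and 5.2 with $\chi(t)=\min\{1,(4t/\Lambda_h-1)^+\}$. The number of such balls of radius $h$ is

$$\lesssim h^{1-d}\int_{B_1\cap\{|Z|>\Lambda_h/4\}}\Big(1+\frac{|\nabla Z|}{|Z|}\Big).$$

At a fixed point, the sum of $h^{1-d}$ over the dyadic $h$ with $\Lambda_h<4|Z|$ is $\lesssim(|Z|^2/\delta)^\tau$. Since $0\le2\tau-1\le3/5$, the total number is

$$\lesssim\delta^{-\tau}\int_{B_1}|Z|^{2\tau}+|Z|^{2\tau-1}|\nabla Z|\overset{(4.3b)}{\lesssim}\delta^{-\tau}.\qquad\square$$

## 6 Local approximation

Let $\mathcal B$ now consist of the balls with dyadic radius $h\le2^{-6}$ and center in $\frac h4\mathbb Z^d\cap[-2^{-6},2^{-6}]^d$. Let $E_k(V,B)$ be the infimum of $\langle V-P\rangle_{2,B}$ over polynomial fields $P$ of degree $k$, and set

$$e_k(B):=h^{d/2}\big(E_k(U,B)+E_k(\hat A(U),B)\big).$$

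**Proposition 6.1** (Local counts)**.** *For all $\delta>0$,*

$$\#\{B\in\mathcal B:e_1(B)>\delta\}\lesssim\delta^{-2d/(d+4)},\qquad\#\{B\in\mathcal B:e_2(B)>\delta\}\lesssim\delta^{-\tau}.$$

For every ball with $4B\subset B_{1/2}$, the Sobolev–Poincaré inequalities give

$$E_0(U,B)+\sigma_B\lesssim hm_B^{1/3},\qquad E_1(U,B)+E_1(\hat A(U),B)\lesssim h^2m_B.\tag{6.1}$$

The first count thus follows from (5.4). We prove the second in §6.2 and §6.3.

### 6.1 The two smooth equations

Extend $\phi$ smoothly across $1$ from the right and from the left. This defines fields $\hat A_+$ and $\hat A_-$ as in (4.2). On $\{|\xi|\le2\}$, they differ from their linear parts by $O(\eta)$ in every $C^k$-norm. We cut off this difference outside $\{|\xi|\le1\}$. For small $\eta_0$, the resulting fields are uniformly elliptic on $\mathbb R^d$, have bounded derivatives, and satisfy

$$|\hat A(U)-\hat A_\pm(U)|\lesssim w^\mp.\tag{6.2}$$

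**Lemma 6.2** (Smooth solutions)**.** *Let $V=\nabla v$ solve $-\operatorname{div}\hat A_\pm(V)=g$ in a ball $B\subset B_1$ of radius $h$, with $\langle V\rangle_{2,B}\lesssim1$. Put $\omega_0:=E_0(V,B)+h$ and $\omega_1:=E_1(V,B)+\omega_0^2$. Then*

$$h^3\sup_{\frac12B}\big(|\nabla^3V|+|\nabla^3(\hat A_\pm(V))|\big)\lesssim E_2(V,B)+\omega_0\omega_1.$$

*Proof.* Rescale to $B=B_1$, so that $|\nabla^jg|\lesssim h^{j+1}$ for $j\le3$. Let $\bar V$ be the mean of $V$. By (2.5) and Schauder theory, $\|V-\bar V\|_{C^{3,\beta}(B_{7/8})}\lesssim\omega_0$. Write the equation as

$$\mathcal Lv:=\hat A_\pm'(\bar V):D^2v=-g-\operatorname{div}\mathcal N(V),$$

where $\mathcal N$ vanishes to second order at $\bar V$. On fixed concentric balls $B'\Subset B''$, constant coefficient operators satisfy

$$\|\nabla^{k+1}V\|_{C^{j,\beta}(B')}\lesssim E_k(V,B_1)+\|\nabla^k\mathcal Lv\|_{C^{j,\beta}(B'')}.$$

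Indeed, after subtracting a polynomial of degree $k+1$ and a Newton potential, $v$ is $\mathcal L$-harmonic. Its derivatives of order $k+2$ are then controlled by their negative Sobolev norms.

Since $\|\mathcal N(V)\|_{C^{3,\beta}(B_{7/8})}\lesssim\omega_0^2$, the choice $k=j=1$ gives $\|\nabla^2V\|_{C^{1,\beta}(B_{3/4})}\lesssim\omega_1$. Hence $\|\nabla^3(\mathcal N(V))\|_{C^{0,\beta}(B_{3/4})}\lesssim\omega_0\omega_1$. The choice $k=2$, $j=0$ and the chain rule finish the proof. □

### 6.2 Three space dimensions

*Proof of Proposition 6.1 for $d=3$.* Given $B\in\mathcal B$, choose the sign such that $\langle w^\mp\rangle_{2,B}=\sigma_B$. Let $V=\nabla v$ solve the equation of Lemma 6.2, where $v$ has the boundary values of $(u-q_0\cdot x)/\eta$. By monotonicity and (6.2),

$$\langle U-V\rangle_{2,B}+\langle\hat A(U)-\hat A_\pm(V)\rangle_{2,B}\lesssim\sigma_B.$$

By (6.1), we have $\omega_0\lesssim\min\{1,hm_B^{1/3}\}$ and $\omega_1\lesssim\sigma_B+h^2m_B$. Let $B'\subset\frac12B$ have radius $\theta h$. Taylor's theorem, Lemma 6.2, and (5.2) give

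$$e_2(B')\le C\theta^{9/2}e_2(B)+C\Upsilon_B,\tag{6.3}$$

with $C$ independent of $\theta$.

Let $\theta\le1/4$ be dyadic. Apart from $O(\theta^{-3})$ large balls, each $B'\in\mathcal B$ lies in $\frac12B$ for some $B\in\mathcal B$ with $\theta^{-1}$ times its radius. Each $B$ serves $O(\theta^{-3})$ such balls. Set $G(\delta):=\delta^{4/5}\#\{B:e_2(B)>\delta\}$, which vanishes for large $\delta$. By (6.3) and Lemma 5.3,

$$G(\delta)\le C_\theta+C'\theta^{-3+\frac92\cdot\frac45}\,G\big(\delta/(2C\theta^{9/2})\big).$$

The exponent of $\theta$ is $3/5$. Fix $\theta$ so that $C'\theta^{3/5}\le\frac12$ and $2C\theta^{9/2}\le\frac12$. Iteration gives $G\le2C_\theta$. □

### 6.3 Two space dimensions

For $d=2$, the corresponding exponent of $\theta$ is zero, and we need another argument. In the plane, the equation determines the whole Hessian from $z$:

$$H=z\otimes\nu+\nu\otimes z-(\nu\cdot z)\,\nu\otimes\nu-a^{-1}(g+\phi''\,\nu\cdot z)\,\nu^\perp\otimes\nu^\perp.$$

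Thus there are $\mathcal G_\pm$ and $\mathcal M_\pm$, which we may extend to all values of $U$ with bounded $C^3$-norms, such that

$$\nabla U=\mathcal G_\pm(x,U)+\mathcal M_\pm(U)z\quad\text{on }\{\pm w>0\},\tag{6.4a}$$
$$\nabla U=\mathcal G_+(x,U)+O(|z|+|w|)\quad\text{almost everywhere}.\tag{6.4b}$$

**Lemma 6.3** (Integration along rays)**.** *Let $\nabla U=\mathcal F(x,U)+R$ in a ball $B$ of radius $h$ with $4B\subset B_{1/2}$. Suppose that $\|\mathcal F\|_{C^3(B\times\mathbb R^2)}\lesssim\Lambda$, where $1\le\Lambda\lesssim h^{-1}$. Then*

$$E_2(U,B)+E_2(\hat A(U),B)\lesssim h\langle R\rangle_{2,B}+h^3\Lambda^3+\sigma_B.$$

*Proof.* For $x,y\in B$, solve $\xi'(t)=\mathcal F(y+t(x-y),\xi(t))(x-y)$ with $\xi(0)=U(y)$, and set $V_y(x):=\xi(1)$. The right-hand side has bounded $C^3$-norm as a function of $\xi$ and of the bounded parameter $\Lambda(x-y)$. Hence $|\nabla^kV_y|\lesssim\Lambda^k$ for $k=1,2,3$. For almost every pair $(x,y)$, Gronwall's lemma gives

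$$|U(x)-V_y(x)|\lesssim h\int_0^1|R(y+t(x-y))|\,\mathrm dt.$$

Squaring and averaging over $x$ and $y$, we find some $y$ with $\langle U-V_y\rangle_{2,B}\lesssim h\langle R\rangle_{2,B}$. We conclude with (6.2) and the Taylor polynomials of $V_y$ and $\hat A_\pm(V_y)$. □

*Proof of Proposition 6.1 for $d=2$.* Let $B\in\mathcal B$ have center $x$ and radius $h$. Put $\varrho:=\min\{\operatorname{dist}(x,\Gamma),1/16\}$.

Suppose first that $\varrho<2h$, so that $2B$ meets $\Gamma$. By Morrey's inequality,

$$\sup_{2B}|w|\lesssim h\langle z\rangle_{3,2B}\lesssim h(\lambda_{2B}+o_{2B})^2.$$

Lemma 6.3 with (6.4b) and $\Lambda=1$, followed by (5.3), gives $e_2(B)\lesssim\Upsilon_{2B}$. These balls are counted by Lemma 5.3, applied to the doubled family.

Suppose now that $\varrho\ge2h$. The ball $D:=B(x,\varrho)$ lies in one phase, so $\sigma_D=0$. Also $\lambda_D+o_D\lesssim\varrho m_D$, by (5.3) if $\varrho<1/16$ and by (4.3b) otherwise. Differentiating (4.4) gives $|\nabla z|\lesssim|Z|(|\nabla Z|+|H|^{3/2})$ on $D$. Hence the mean $\bar z$ of $z$ on $D$ satisfies

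$$\langle z-\bar z\rangle_{2,D}\lesssim\varrho\langle\nabla z\rangle_{1,D}\lesssim\varrho(\lambda_D+o_D)m_D^{2/3}\lesssim\varrho^2m_D^{5/3}.$$

Moreover, $|\bar z|\lesssim m_D^{1/3}$, and $|\bar z|\lesssim\varrho^{-1}$ because $|w|\le1$. We apply Lemma 6.3 on $D$ with $\mathcal F=\mathcal G_\pm+\mathcal M_\pm\bar z$ and $\Lambda=1+|\bar z|$. This gives $E_2(U,D)\lesssim\varrho^3m_D^{5/3}$.

By Lemma 6.2 with $V=U$ and by (6.1), the third derivatives of $U$ and $\hat A(U)$ on $B\subset\frac12D$ are $O(m_D^{5/3})$. If $M$ is the uncentered maximal function of $\mathfrak m$, we obtain

$$e_2(B)\le Ch^4\inf_BM^{5/3}.$$

The number of these balls with $e_2(B)>\delta$ is therefore

$$\lesssim\int_{B_{1/2}}\sum_hh^{-2}\mathbf 1_{\{Ch^4M^{5/3}>\delta\}}\lesssim\delta^{-1/2}\int_{B_{1/2}}M^{5/6}\lesssim\delta^{-1/2},$$

where the last step is the weak $L^1$ bound for $M$. □

### 6.4 Return to the original variables

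Put $\tau_p:=(r_p+\frac12)^{-1}$. Thus $\tau_2=2d/(d+4)\in(\tau,1)$, and $\tau_p=\tau$ for $p\ge3$.

**Corollary 6.4** (Counting simplices)**.** *There are $c,\eta_1>0$ with the following property. Let $u$ solve (2.2) in $D=B(x,\varrho)$, $\varrho\le1$, and suppose that*

$$\eta_D:=\operatorname{osc}_D\nabla u+\varrho\|f\|_{C^3(D)}\le\eta_1(1+|\nabla u(x)|).$$

*Then, for $p\geq2$ and all $\delta>0$,*

$$\#\{K\in\mathbb K:K\subset cD,\ e(K)>\delta\}\lesssim(\eta_D\varrho^{d/2}/\delta)^{\tau_p}.$$

*Proof.* If $|\nabla u(y)|\in\mathcal S$ for some $y\in D$, we rescale as in §4.1, with $q_0$ given by $\nabla u(y)$. Each simplex in $cD$ then lies in a ball of $\mathcal B$ of comparable size, and each ball is used a bounded number of times. Proposition 6.1 gives the claim.

Otherwise, $\nabla u$ takes its values in one smooth piece of $A$, where $|D^kA(q)|\lesssim(1+|q|)^{1-k}$ for $k\ge1$. Schauder theory gives $e(K)\lesssim\eta_D\varrho^{d/2}(\operatorname{diam}K/\varrho)^{\min\{p,3\}+d/2}$, which implies the claim as well. □

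## 7 Approximation up to the boundary

We now work under the assumptions of Theorem 3.2. Let $\Sigma$ be the set of vertices of $\Omega$ if $d=2$, and the union of its edges if $d=3$. Put $\rho:=\operatorname{dist}(\cdot,\Sigma)$.

### 7.1 Corners and edges

**Lemma 7.1** (Gradient bounds)**.** *There holds $|\nabla u|\lesssim\rho^{-1/2}$ if $d=2$ and $|\nabla u|\lesssim1$ if $d=3$. Moreover, for some $c_*>0$ and all $x\in\overline\Omega\setminus\Sigma$,*

$$\rho(x)^\beta[\nabla u]_{\beta,\,B(x,c_*\rho(x))\cap\Omega}\lesssim1+|\nabla u(x)|.$$

*Proof.* In any region where $|u-u_{\mathrm D}|\lesssim\rho$, Caccioppoli's inequality and (2.5) bound both $|\nabla u|$ and the scaled seminorm by a constant.

Let $d=3$. For the regularized solutions, $\mathbb A_\epsilon:D^2(u_\epsilon-u_{\mathrm D})$ is uniformly bounded. Let $l$ be the distance to the plane of a face. By convexity of $\Omega$, the function $Cl(2\operatorname{diam}\Omega-l)$ is a barrier. The maximum principle gives $|u-u_{\mathrm D}|\lesssim\operatorname{dist}(\cdot,\partial\Omega)\le\rho$.

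Let $d=2$, and consider a corner of opening $\pi/\gamma$, where $\gamma>1/2$ and $\gamma\ne1$. Since $\phi'$ is affine near infinity, $A$ is a bounded perturbation of a multiple of the identity. Thus $\Delta(u-u_{\mathrm D})=\operatorname{div}G$ with $G\in L^\infty$. We straighten the corner by the conformal map $\xi=x^\gamma$ and reflect oddly. The new right-hand side is $\operatorname{div}\tilde G$ with $|\tilde G|\lesssim|\xi|^{1/\gamma-1}$.

Since $1/\gamma\in(0,2)\setminus\{1\}$, Taylor expansion of the kernel shows that the Newton potential of $\operatorname{div}\tilde G$ is a polynomial of degree less than $1/\gamma$, plus $O(|\xi|^{1/\gamma})$. The same holds for the harmonic remainder. By oddness, we obtain in polar coordinates

$$u-u_{\mathrm D}=c\rho^\gamma\sin(\gamma\theta)+O(\rho),$$

with $c=0$ if $\gamma>1$. If $c=0$, we are done. Otherwise, Caccioppoli's inequality and (2.5) bound $|\nabla u|$ and the scaled seminorm by $C\rho^{\gamma-1}$. Interpolation with the remainder $O(\rho)=o(\rho^\gamma)$ then gives $|\nabla u|=(|c|\gamma+o(1))\rho^{\gamma-1}$. Both claims follow. □

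### 7.2 Flat parts of the boundary

The free boundary may meet $\partial\Omega$ in an arbitrary way. The next estimate does not refer to it. Its proof uses a comparison of a solution with its boundary flux, as in [9].

**Lemma 7.2** (Boundary layer)**.** *Let $u$ solve (2.2) in $B_4^+:=B_4\cap\{x_d>0\}$, with $u=u_{\mathrm D}$ on the flat part and $|\nabla u|+|f|+|\nabla u_{\mathrm D}|+|D^2u_{\mathrm D}|\le M$. Let $Q$ range over half-balls of radius $h\le1/16$ with bounded overlap, centered on $B_1\cap\{x_d=0\}$. Then*

$$\sum_Qh^{d-1}\langle D^2u\rangle_{2,Q}\lesssim M\log(1/h).$$

*Proof.* By scaling, let $M=1$. Since $\mathbb A:D^2u=-f$, it suffices to estimate $\nabla y$ for $y:=\partial_j(u-u_{\mathrm D})$, $j<d$. This function is bounded in $H^1(B_2^+)$, vanishes on the flat part, and satisfies $\operatorname{div}(\mathbb A\nabla y)=\operatorname{div}G$ with $|G|\lesssim1$.

Let $t_k:=2^{k+2}h$. Split $G$ into $G_0$, supported in $\{x_d<t_1\}$, and $O(\log(1/h))$ pieces $G_k$, $k\geq1$, supported in $\{t_k\le x_d<2t_k\}$. Let $y_k\in H_0^1(B_2^+)$ solve the equation with $G_k$, so that $\|\nabla y_k\|_{L^2}\lesssim t_k^{1/2}$. We show that each $y_k$ contributes $O(1)$. For $y_0$, this is the Cauchy–Schwarz inequality.

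For $k\ge1$, extend $|y_k|$ by zero and $\mathbb A$ by $\alpha I$ to $\{x_d<0\}$. Then $\mu:=\operatorname{div}(\mathbb A\nabla|y_k|)$ is a nonnegative measure in $B_2\cap\{x_d<t_k\}$. Testing with a cutoff gives

$$\mu(B_{3/2}\cap\{|x_d|<t_k/2\})\lesssim t_k^{-1/2}\|\nabla y_k\|_{L^2}\lesssim1.\tag{7.1}$$

Let $B$ be the ball of radius $4h$ with the center of $Q$. On $B$, write $|y_k|=y'-y''$, where $y'\ge0$ solves the homogeneous equation with the boundary values of $|y_k|$, and $y''\ge0$ is the Green potential of $\mu$. Testing with the solution for the right-hand side $1$, which is $O(h^2)$, gives $\langle y''\rangle_{1,B}\lesssim h^{2-d}\mu(B)$. On the lower half of $B$, we have $y'=y''$. Harnack's inequality for $y'$ thus yields

$$\sup_{\frac12B}|y_k|\lesssim h^{2-d}\mu(B).$$

By Caccioppoli's inequality, $h^{d-1}\langle\nabla y_k\rangle_{2,Q}\lesssim\mu(B)$. We sum over $Q$ and use (7.1). The remainder $y-\sum_ky_k$ solves the homogeneous equation and is bounded in $H^1$, so the same argument applies to it with $1$ in place of $t_k$. □

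### 7.3 Construction of the mesh

*Proof of Theorem 3.2.* Let $N(\delta):=\#\{K\in\mathbb K:e(K)>\delta\}$ for $0<\delta\le1$.

*Step 1: reduction to cells.* Take a Whitney family of balls $D=B(x,h)$, with $h$ dyadic and comparable to a small multiple of $\operatorname{dist}(x,\partial\Omega)$. We choose it so that the balls $\frac c2D$ cover $\Omega$ and the balls $2D\subset\Omega$ have bounded overlap, where $c$ is from Corollary 6.4. If the multiple is small enough, Lemma 7.1 shows that the corollary applies to each $D$.

A simplex that lies in none of the balls $cD$ satisfies $\operatorname{diam}K\gtrsim\operatorname{dist}(K,\partial\Omega)$. We call these simplices and the Whitney balls *cells*. We give them the weights $\omega_K:=e(K)$ and $\omega_D:=\eta_Dh^{d/2}$. Corollary 6.4 implies

$$N(\delta)\lesssim\delta^{-\tau_p}\sum_{Q:\ \omega_Q\gtrsim\delta}\omega_Q^{\tau_p},\tag{7.2}$$

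where $Q$ runs over the cells. Cells of dyadic size $h$ lie within $O(h)$ of $\partial\Omega$ and have bounded overlap. By Lemma 7.1, $\omega_Q\lesssim h^{1/2}$ if $d=2$ and $\omega_Q\lesssim h^{3/2}$ if $d=3$. In both cases, $\omega_Q\lesssim h^{d-3/2}$.

*Step 2: summation.* For a fixed large $C$, there are $O(h^{2-d})$ cells of size $h$ within distance $Ch$ of $\Sigma$. Their contribution to the sum in (7.2) is bounded, since

$$\sum_{h\lesssim1\text{ dyadic}}h^{2-d}\,h^{(d-3/2)\tau_p}<\infty.\tag{7.3}$$

For any other cell, Poincaré's inequality and (2.5) give $\omega_Q\lesssim h^{1+d/2}(1+\langle D^2u\rangle_{2,Q'})$. Here $Q'$ is a half-ball of radius comparable to $h$, centered on a face. We group these cells into larger half-balls centered on the faces, whose dyadic radius $R$ is a small multiple of their distance to $\Sigma$. There are $O(R^{2-d})$ groups for each $R$.

In one group, Lemmas 7.1 and 7.2, after rescaling, bound the sum of the weights of size $h$ by $CR^{d-3/2}(h/R)^{2-d/2}\log(2R/h)$. There are $O((R/h)^{d-1})$ such cells. Hölder's inequality gives

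$$\sum_Q\omega_Q^{\tau_p}\lesssim\big(R^{d-3/2}\log(2R/h)\big)^{\tau_p}(h/R)^{(d+2)(\tau_p-\tau)/2}.$$

For $p=2$, the last exponent is positive, and the sum over $h$ converges. For $p\ge3$, it is zero, but only sizes $h\gtrsim\delta^2$ occur in (7.2). Summing over the groups by (7.3), we obtain

$$N(\delta)\lesssim\delta^{-\tau_2}\quad(p=2),\qquad N(\delta)\lesssim\delta^{-\tau}\log^{1+\tau}(2/\delta)\quad(p\ge3).\tag{7.4}$$

*Step 3: thresholding.* Starting from $\mathcal T_0$, repeatedly mark all simplices with $e(K)>\delta$ and refine. At most $N(\delta)$ simplices are ever marked. The process thus ends with a mesh satisfying $\#\mathcal T-\#\mathcal T_0\lesssim N(\delta)$ and $\mathcal E(\mathcal T)^2\le\delta^2\#\mathcal T$.

For large $N$, take $\delta=CN^{-1/\tau_2}$ if $p=2$ and $\delta=CN^{-1/\tau}(\log N)^{1+1/\tau}$ if $p\ge3$, with $C$ large. Then $\#\mathcal T\le N$. Since $1/\tau_p-1/2=r_p$ and $1+1/\tau\le3$, this proves (3.3) and case 1. Bounded $N$ only affects the constant.

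*Step 4: the remaining cases.* In case 2, the odd reflection of $u$ across a face solves (2.2) with a $C^3$ right-hand side. We may then take the Whitney balls relative to $\Sigma$ instead of $\partial\Omega$. All cells are covered by (7.3), and $N(\delta)\lesssim\delta^{-\tau_p}$. In case 3, we mark only simplices that meet the compact set. Finitely many cells are involved, and the same bound holds for the marked simplices. □

## 8 Lower bound

*Proof of Theorem 3.3.* Let $x$ be a jump point of $D^2u$ whose normal is not a face normal. By Poincaré's inequality, the fields $h^{-1}\nabla u(x+h\,\cdot)$ converge in $L^1_{\rm loc}$ as $h\to0$, up to additive constants. The limit $V$ is affine on each side of the jump plane, with two different gradients.

Denote by $h_K$ the diameter of $K$ and by $P_K$ the union of the simplices of $\mathcal T$ that touch $K$. We claim that there is $c(x)>0$ such that

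$$\|(I-\Pi)\nabla u\|_{L^2(P_K)}\ge c(x)h_K^{1+d/2}\quad\text{whenever }x\in K\in\mathcal T\in\mathbb T,\ h_K\le c(x).\tag{8.1}$$

Otherwise, rescale a sequence of counterexamples by $h_K\to0$. The rescaled patches consist of boundedly many shape-regular simplices of comparable size and cover a fixed ball about the origin. Along a subsequence they converge, and $V$ is a polynomial on each limit simplex. No face of these simplices is parallel to the jump plane, so the plane meets the interior of one of them. This is a contradiction.

By countable subadditivity, there are $c_0>0$ and a set $S$ of positive outer $\mathcal H^{d-1}$-measure on which (8.1) holds with $c(x)=c_0$. This set also has positive Hausdorff content. We may assume that all $h_K\le c_0$, since overlay with a fixed uniform mesh does not increase the error and changes $\#\mathcal T$ by a bounded factor. Then $\sum_{K\cap S\ne\emptyset}h_K^{d-1}\gtrsim1$. The bounded overlap of the patches and Hölder's inequality give

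$$\|(I-\Pi)\nabla u\|_{L^2(\Omega)}^2\overset{(8.1)}{\gtrsim}\sum_{K\cap S\ne\emptyset}h_K^{d+2}\gtrsim(\#\mathcal T)^{1-\frac{d+2}{d-1}},$$

which is (3.4).

For the last assertion, let $\phi''$ jump at $s_0$, and let $B_R\subset\Omega$ after a translation. Choose $0\le\psi\in C_c^\infty(0,R)$ with $\psi(R/2)=\phi'(s_0)$ and $\psi'(R/2)\ne0$. Set

$$u(x):=-\int_{|x|}^\infty(\phi')^{-1}(\psi(r))\,\mathrm dr,\qquad f:=-\operatorname{div}\Big(\psi(|x|)\frac x{|x|}\Big).$$

Then $f\in C_c^\infty(\Omega)$, and $u$ solves (2.2)–(2.3) with $u_{\mathrm D}=0$. The second radial derivative $\psi'/\phi''(|\nabla u|)$ jumps on the sphere $\{|x|=R/2\}$, whose normal is a face normal at only finitely many points. □

If $\psi$ crosses the level $\phi'(s_0)$ infinitely often, the same construction gives smooth data with a free boundary of infinite surface measure. Theorem 3.2 applies to it without the logarithm.

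## 9 Conclusion and future work

For kink nonlinearities satisfying Assumption 2.2 and smooth data on polygons and convex polyhedra, we have shown that bisection meshes achieve the exponents predicted by a smooth interface, whatever the actual free boundary. For $p\ge3$, these are $3/2$ in two dimensions and $3/4$ in three, up to a logarithmic factor from the boundary. They cannot be improved in general.

Several questions remain. Our meshes are constructed from the exact solution, and we do not prove that the algorithm of [14] finds equally good ones. This would require an optimality theorem like those of [13, 7] for fluxes with kinks. We have not verified the hypothesis of Theorem 3.3 for the particular L-shaped example of [14], and we do not know whether the logarithm in (3.3) is necessary. Our constants depend on $L/\alpha$, although the exponents do not. Finally, Theorem 3.3 concerns bisection meshes only, and leaves room for higher rates on meshes fitted to the free boundary.
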